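\documentclass{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalize, noabbrev]{cleveref}
\usepackage{enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}[1]{\mathrm{conv}(#1)}
\newcommand{\slack}{\operatorname{sl}}

\title{On the Exact Depth of Three-Dimensional Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The depth of a polytope is the number of rounds of binary convex hulls and Minkowski sums needed to build it from points. Valerdi proved that cyclic polytopes with $k$ vertices have the largest possible depth, $\lceil\log_2 k\rceil$, in dimensions $n\geq4$. Polygons have depth at most two, and he left dimension three open.

  We show that the maximum depth of a $3$-polytope with $k$ vertices is exactly $\lceil\log_2 k\rceil$ for every $k\geq 4$. It is attained by an explicit cyclic polytope, and the lower bound holds for all nearby polytopes. We also determine the depth of every three-dimensional cyclic polytope up to an additive constant. It depends on the parameters, and equals $\log_2\log_2 k+O(1)$ when they are equally spaced. Finally, we prove that the depth needed to approximate all convex bodies in the unit ball of $\R^3$ within $\varepsilon$ is $\Theta(\log(1/\varepsilon))$.
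\end{abstract}

\section{Introduction}\label{sec:intro}

The \textit{depth} $d(P)$ of a polytope $P$ is $0$ if $P$ is a point. Otherwise it is the least $m$ for which there is a finite Minkowski decomposition
\begin{equation}\label{eq:depth}
  P=\sum_{i=1}^q \conv{P_{i1},P_{i2}},\qquad d(P_{ij})\leq m-1,
\end{equation}
where $\conv{P_1,P_2}$ is the convex hull of $P_1\cup P_2$. The polytopes of depth at most one are the zonotopes. Taking hulls along a balanced binary tree shows that a polytope with $k$ vertices has depth at most $\lceil\log_2k\rceil$.

This hierarchy arose in the work of Hertrich, Basu, Di Summa, and Skutella \cite{hertrich} on ReLU networks, in which support functions may also be subtracted. Brunck, Hertrich, Rue{\ss}, Stade, and Yehudayoff \cite{twolayers} recently showed that with subtraction two hidden layers always suffice. Without subtraction there is no such collapse, as Valerdi proved using \textit{cyclic polytopes}, the convex hulls of $k>n$ points on the curve $(t,t^2,\ldots,t^n)$.

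\begin{theorem}[Valerdi \cite{valerdi}, Section 4]\label{thm:valerdi}
  For $n\geq4$, a cyclic $n$-polytope with $k$ vertices has depth $\lceil\log_2k\rceil$. Every polygon has depth at most $2$.
\end{theorem}

The lower bound rests on a theorem, credited in \cite{valerdi} to Santos, that a $k$-clique in the graph of $P$ forces $d(P)\geq\lceil\log_2k\rceil$. Graphs of $3$-polytopes are planar, so for them this gives at most $2$. Valerdi found $3$-polytopes of depth $3$ and left open whether depth is bounded in $\R^3$.

Two later papers come close to this question. Bakaev, Brunck, Hertrich, Reichman, and Yehudayoff \cite{monotone} proved that depth in $\R^3$ is unbounded in the weaker model where each $P_{i2}$ in \eqref{eq:depth} must be a point. Bakaev and Yehudayoff \cite{symmetry} proved that the $n$-simplex cannot be approximated by polytopes of depth less than $\lceil\log_2(n+1)\rceil$. Their bound is for the full model, but it equals $2$ when $n=3$.\\

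\noindent\textit{Depth Complexity Results}\\

Let $\gamma(t)=(t,t^2,t^3)$. For $T=\{t_1<\dots<t_k\}$ with $k\geq4$, write $C(T)=\conv{\gamma(t_1),\ldots,\gamma(t_k)}$. Distances between compact convex sets are Hausdorff distances. Our main result extends the exact value in \cref{thm:valerdi} to dimension three.

\begin{theorem}\label{thm:exact}
  Let $k\geq4$, and suppose that
  \begin{equation}\label{eq:stretched}
    t_{i+1}-t_1\geq 16k\,(t_i-t_1)\qquad\text{for }1<i<k,
  \end{equation}
  as happens for $t_i=(16k)^i$. Then $d(C(T))=\lceil\log_2k\rceil$, and every polytope sufficiently close to $C(T)$ has depth at least $\lceil\log_2k\rceil$. In particular, the maximum depth of a $3$-polytope with $k$ vertices is $\lceil\log_2k\rceil$.
\end{theorem}

Unlike in higher dimensions, some condition on $T$ is needed. For $1<i<k$, define the \textit{scale} of $t_i$ to be the integer
\[
  \Big\lfloor \log_2\frac{t_i-t_1}{t_k-t_i}\Big\rfloor,
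\]
and let $s(T)$ be the number of different scales that occur.

\begin{theorem}\label{thm:scales}
  Every three-dimensional cyclic polytope satisfies
  \[
    \lceil\log_2(s(T)+1)\rceil-8\;\leq\; d(C(T))\;\leq\;\lceil\log_2(s(T)+1)\rceil+1.
  \]
\end{theorem}

The polytopes in \cref{thm:exact} have features that are exponentially small in $k$ relative to their diameter. We therefore use a different construction to find how depth depends on the accuracy of an approximation.

\begin{theorem}\label{thm:approx}
  There are a convex body $K$ in the unit ball of $\R^3$ and a constant $c>0$ such that, for all small $\varepsilon>0$, every polytope within distance $\varepsilon$ of $K$ has depth at least $c\log(1/\varepsilon)$. Conversely, every convex body in the unit ball is within distance $\varepsilon$ of a polytope of depth $O(\log(1/\varepsilon))$.
\end{theorem}

In \cref{sec:upper}, we prove the upper bounds. The main point is that all vertices of $C(T)$ of one scale lie in a single zonotope contained in $C(T)$.

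In \cref{sec:lower}, we give two lower bounds. The first keeps the halving scheme of the clique theorem in \cite{valerdi}, but replaces the clique by a list of vertices satisfying one inequality. The second limits the growth of the second differences of a support function over nested squares. Both handle Minkowski sums through additive functionals, a device that appears in \cite[Theorem 9]{symmetry} and belongs to the classical approximation theory of Minkowski sums \cite{shephard}.

In \cref{sec:polytopes}, we deduce \cref{thm:exact,thm:scales,thm:approx}. Rapidly growing parameters as in \eqref{eq:stretched} are familiar from the stretched diagonal of Bukh, Matou\v{s}ek, and Nivasch \cite{stretched}, and $K$ is obtained by Hutchinson's fixed point construction \cite{hutchinson}. We also treat lattice polytopes, and we construct the families of fixed depth in dimensions $3$ and $4$ that were left open at the end of \cite{valerdi}.\\

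\noindent\textit{Implications for Input Convex Neural Networks}\\

Consider networks in which each hidden unit is the maximum of two expressions, and each expression is an affine function of the input plus a nonnegative combination of units from earlier layers. The output is one more such expression. Input convex ReLU networks \cite{amos} are the case in which one expression in every unit is zero.

For a nonempty compact convex set $K\subset\R^3$, put
\begin{equation}\label{eq:f}
  f_K(x)=\max_{v\in K}\,v\cdot(x_1,x_2,1),\qquad x\in\R^2.
\end{equation}
Points give affine functions, Minkowski sums give sums, and convex hulls give maxima. A network with two inputs and $m$ hidden layers therefore computes $f_P$ for some $P$ with $d(P)\leq m$. Our proof of \cref{thm:approx} only uses the values of $f_P$ on $[-1,1]^2$. It thus gives a convex $1$-Lipschitz function of two variables whose uniform $\varepsilon$-approximation on this square needs $\Omega(\log(1/\varepsilon))$ hidden layers, at any width. For units that take a maximum of two expressions, this order is optimal.

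\section{Depth Upper Bounds}\label{sec:upper}

We use the following elementary facts.

\begin{proposition}[Valerdi \cite{valerdi}, Section 2]\label{prop:basic}
  Affine maps do not increase depth. If $P_1,\ldots,P_q$ have depth at most $m$, then $d(P_1+\dots+P_q)\leq m$ and $d(\conv{P_1,\ldots,P_q})\leq m+\lceil\log_2q\rceil$.
\end{proposition}

Composition with $\gamma$ identifies affine functions on $\R^3$ with polynomials of degree at most three. An invertible affine substitution of $t$ is induced by an invertible affine map of $\R^3$, so it preserves $d(C(T))$.

\begin{lemma}\label{lem:zonotope}
  Suppose $t_1=0$ and $t_k=1$. Let $u_1<\dots<u_q$ be elements of $T\cap(0,1)$ with $u_q\leq2u_1$ and $1-u_1\leq2(1-u_q)$. Then the zonotope
  \[
    Z=\gamma(u_1)+\sum_{i=1}^{q-1}[0,\gamma(u_{i+1})-\gamma(u_i)]
  \]
  contains $\gamma(u_1),\ldots,\gamma(u_q)$ and is contained in $C(T)$.
\end{lemma}
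\begin{proof}
  The first assertion follows by telescoping. By Gale's evenness condition \cite[Theorem 0.7]{ziegler}, the facet inequalities of $C(T)$ correspond to the polynomials
  \[
    t(t-\alpha)(t-\beta)\quad(0<\alpha),\qquad (1-t)(t-\alpha)(t-\beta)\quad(\beta<1),
  \]
  where $\alpha<\beta$ are consecutive in $T$. The substitution $t\mapsto1-t$ exchanges the two types and respects both the hypotheses and the construction of $Z$. So it suffices to treat $p(t)=t(t-\alpha)(t-\beta)$. The minimum of the corresponding affine function on $Z$ is $p(u_1)-E$, where
  \[
    E=\sum_{i=1}^{q-1}\max\{p(u_i)-p(u_{i+1}),0\}.
  \]
  We must show that $E\leq p(u_1)$.

  Let $\tau$ be the critical point of $p$ in $(0,\alpha)$. It satisfies
  \begin{equation}\label{eq:critical}
    \frac1\tau=\frac1{\alpha-\tau}+\frac1{\beta-\tau},
  \end{equation}
  and hence $2\tau<\alpha$. The function $\max\{p,0\}$ agrees with $p$ on $T$. It is increasing on $[0,\tau]$, nonincreasing on $[\tau,\beta]$, and increasing after $\beta$. Thus $E=0$ if $u_q\leq\tau$, and $E\leq p(u_1)$ if $u_1\geq\tau$.

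  In the remaining case $u_1<\tau<u_q<2\tau<\alpha$, and $E\leq p(\tau)-p(u_q)$. Put $x=u_q/\tau\in(1,2)$. We have $p(u_1)/p(\tau)\geq u_1/\tau\geq x/2$, and \eqref{eq:critical} gives
  \[
    \frac{p(u_q)}{p(\tau)}
    =x\Big(1-\frac{u_q-\tau}{\alpha-\tau}\Big)\Big(1-\frac{u_q-\tau}{\beta-\tau}\Big)
    \geq x\Big(1-\frac{u_q-\tau}{\tau}\Big)=x(2-x).
  \]
  Since $x/2+x(2-x)-1=(2-x)(x-1/2)>0$, we obtain $p(u_1)\geq p(\tau)-p(u_q)\geq E$.
\end{proof}

\begin{proposition}\label{prop:scales}
  $d(C(T))\leq\lceil\log_2(s(T)+1)\rceil+1$.
\end{proposition}
\begin{proof}
  Normalize to $t_1=0$ and $t_k=1$. If $u<u'$ have the same scale, then $\frac{u'}{u}\cdot\frac{1-u}{1-u'}<2$, and both factors exceed $1$. So \cref{lem:zonotope} applies to the parameters of each scale. Hence $C(T)$ is the convex hull of $s(T)$ zonotopes and the segment $[\gamma(0),\gamma(1)]$. Apply \cref{prop:basic}.
\end{proof}

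\begin{proposition}\label{prop:grid}
  Let $K$ be a convex body in the unit ball of $\R^3$ and let $M$ be a positive integer. There is a polytope $P$ within distance $1/M$ of $K$, with vertices in $\frac1M\mathbb Z^3$, such that $d(P)\leq\lceil3\log_2(2M+3)\rceil$.
\end{proposition}
\begin{proof}
  Let $P$ be the convex hull of the points of $\frac1M\mathbb Z^3$ at distance at most $1/M$ from $K$. Every point of $K$ is within $1/M$ of one of them, and there are at most $(2M+3)^3$ of them.
\end{proof}

\section{Depth Lower Bounds}\label{sec:lower}

\noindent\textit{Marked Vertices}\\

Fix a number $\lambda$ with $\lambda=1$ or $\lambda\geq64$. Set $\kappa=3/2$ in the first case and $\kappa=\lambda-2$ in the second. A finite nonempty set $S\subset(0,\infty)$ is \textit{$\lambda$-sparse} if $t\geq\max\{64,\lambda\}\,u$ for all $u<t$ in $S$. For $t,a,b>0$, define linear functionals on $\R^3$ by
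\[
  e_t^{a,b}(x)=x_1-\frac{a+b}{t}\,x_2+\frac{ab}{t^2}\,x_3,
  \qquad
  g_t(x)=\frac{x_2}{t}-\Big(1+\frac1\lambda\Big)x_1.
\]
Their values on the moment curve are given by
\begin{equation}\label{eq:curve}
  e_t^{a,b}(\gamma(u))=u\Big(1-\frac{au}t\Big)\Big(1-\frac{bu}t\Big),
  \qquad
  g_t(\gamma(u)-\gamma(t))=\frac{(u-t)(u-t/\lambda)}t.
\end{equation}
Let $I=\{(\frac12,\frac12),(2,2),(1,\lambda)\}$. The \textit{slack} of a functional $e$ at a point $x$ of a polytope $Q$ is $\slack_Q(e,x)=e(x)-\min_Qe\geq0$.

Let $S$ be $\lambda$-sparse, and let $o$ and $w_t$, $t\in S$, be vertices of a polytope $Q\subset\R^3$. Write $\mu_t$ for the first coordinate of $w_t-o$, and define the \textit{defect}
\[
  \delta=\sum_{t\in S}\Big(8\lambda\slack_Q(e_t^{1,1},w_t)+8\lambda\slack_Q(g_t,w_t)+\sum_{(a,b)\in I}\slack_Q(e_t^{a,b},o)\Big).
\]
We call these vertices a \textit{$\lambda$-marking of $Q$ on $S$}, with \textit{base} $o$, if
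\[
  4\delta<\mu_{\min S}.
\]
A single point has no marking, since $\delta\geq0$.

\begin{lemma}\label{lem:sum}
  If $Q=Q_1+\dots+Q_q$ has a $\lambda$-marking on $S$, then so does some $Q_i$.
\end{lemma}
\begin{proof}
  Write each of $o$ and $w_t$ as a sum of vertices of the $Q_i$. Every slack, and also $\mu_{\min S}$, is the sum of the corresponding quantities for the summands. Since $\mu_{\min S}-4\delta$ is positive for $Q$, it is positive for some $Q_i$.
\end{proof}

In a convex hull of two polytopes, one of the two may miss the base. The next lemma shows that the $\mu_t$ grow geometrically, which will allow an early marked vertex to serve as a new base.

\begin{lemma}\label{lem:growth}
  In a $\lambda$-marking on $S$, we have $\mu_t>4\delta$ for all $t\in S$. Moreover, for $u<t$ in $S$,
  \begin{enumerate}[label=(\alph*)]
  \item $\mu_t\geq\kappa\mu_u$;
  \item $e_t^{a,b}(w_u-o)\leq\frac43\mu_u$ for all $(a,b)\in I$.
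  \end{enumerate}
\end{lemma}
\begin{proof}
  For $t\in S$, write $w_t-o=(\mu_t,t\nu_t,t^2\xi_t)$ and $\eta_t=\slack_Q(e_t^{1,1},w_t)$. As $o\in Q$, we have $\mu_t-2\nu_t+\xi_t=e_t^{1,1}(w_t-o)\leq\eta_t$. Eliminating $\xi_t$ gives, for all $a,b>0$,
  \begin{equation}\label{eq:eliminate}
    e_t^{a,b}(w_t-o)\leq(1-ab)\mu_t+(2ab-a-b)\nu_t+ab\,\eta_t.
  \end{equation}
  The left side is at least $-\slack_Q(e_t^{a,b},o)$. For $(a,b)\in I$ we have $ab\leq8\lambda$, so $\slack_Q(e_t^{a,b},o)+ab\,\eta_t\leq\delta$, and therefore
  \[
    (1-ab)\mu_t+(2ab-a-b)\nu_t\geq-\delta.
  \]
  For the three pairs in $I$, this reads
  \begin{equation}\label{eq:three}
    \nu_t\leq\tfrac32\mu_t+2\delta,\qquad
    \nu_t\geq\tfrac34\mu_t-\tfrac14\delta,\qquad
    (\lambda-1)(\mu_t-\nu_t)\leq\delta.
  \end{equation}

  (a) Let $u<t$, and assume for now that $\mu_u>4\delta$. Then \eqref{eq:three} gives $0<\nu_u<2\mu_u$. By the definition of the defect, $g_t(w_t-o)\leq g_t(w_u-o)+\delta/(8\lambda)$. Hence
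  \begin{equation}\label{eq:compare}
    \Big(1+\frac1\lambda\Big)\mu_t-\nu_t\geq\Big(1+\frac1\lambda-\frac{2u}t\Big)\mu_u-\frac{\delta}{8\lambda}.
  \end{equation}

  If $\lambda=1$, the second inequality in \eqref{eq:three} bounds the left side of \eqref{eq:compare} by $\frac54\mu_t+\frac14\delta$. Using $u/t\leq1/64$, we get
  \[
    \tfrac54\mu_t\geq\big(2-\tfrac1{32}\big)\mu_u-\tfrac38\delta\geq\tfrac{15}8\mu_u,
  \]
  so $\mu_t\geq\frac32\mu_u$.

  If $\lambda\geq64$, the third inequality in \eqref{eq:three} bounds the left side of \eqref{eq:compare} by $(\mu_t+2\delta)/\lambda$. Using $u/t\leq1/\lambda$, we get
  \[
    \mu_t\geq(\lambda-1)\mu_u-3\delta\geq(\lambda-2)\mu_u.
  \]

  Taking $u=\min S$ shows that $\mu_t>4\delta$ for every $t\in S$. The assumption on $\mu_u$ therefore always holds, and (a) follows.

  (b) We have $e_t^{a,b}=e_u^{a',b'}$ for $a'=au/t$ and $b'=bu/t$. Since $S$ is $\lambda$-sparse, $a',b'\in(0,1]$, so $2a'b'-a'-b'\leq0$. Apply \eqref{eq:eliminate} at $u$, where $\mu_u,\nu_u>0$, to obtain
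  \[
    e_t^{a,b}(w_u-o)\leq\mu_u+\eta_u\leq\mu_u+\delta\leq\tfrac43\mu_u.\qedhere
  \]
\end{proof}

\begin{lemma}\label{lem:hull}
  Suppose $Q=\conv{Q_1,Q_2}$ has a $\lambda$-marking on $S$. After possibly exchanging $Q_1$ and $Q_2$, there is a partition $S=S_1\sqcup S_2$ with the following properties.
  \begin{enumerate}[label=(\alph*)]
  \item If $S_1\neq\emptyset$, then $Q_1$ has a $\lambda$-marking on $S_1$.
  \item Let $\emptyset\neq S'\subset S_2$. If at least $j\geq1$ elements of $S_2$ are smaller than $\min S'$, and $\kappa^j\geq16|S'|+2$, then $Q_2$ has a $\lambda$-marking on $S'$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Every vertex of $Q$ lies in $Q_1$ or $Q_2$, and is a vertex of whichever contains it. Assume $o\in Q_1$, and let $S_1=\{t\in S:w_t\in Q_1\}$ and $S_2=S\setminus S_1$. At a point of $Q_i$, slacks in $Q_i$ are at most the slacks in $Q$.

  (a) Keep the base $o$ and the vertices $w_t$, $t\in S_1$. The defect does not increase, and $\mu_{\min S_1}>4\delta$ by \cref{lem:growth}.

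  (b) Let $u=\min S_2$. Take $w_u$ as the base and keep the vertices $w_t$, $t\in S'$. For $t\in S'$ and $(a,b)\in I$, \cref{lem:growth}(b) gives
  \[
    \slack_{Q_2}(e_t^{a,b},w_u)\leq\slack_Q(e_t^{a,b},o)+\tfrac43\mu_u.
  \]
  So the new defect $\delta'$ is at most $\delta+4|S'|\mu_u$. Using $4\delta<\mu_u$ and then \cref{lem:growth}(a) $j$ times,
  \[
    4\delta'<(1+16|S'|)\mu_u\leq(\kappa^j-1)\mu_u\leq\mu_{\min S'}-\mu_u.
  \]
  The last expression is the first coordinate of $w_{\min S'}-w_u$, as required.
\end{proof}

\begin{theorem}\label{thm:marking}
  Let $Q$ have a $\lambda$-marking on $S$, and let $d(Q)\leq m$.
  \begin{enumerate}[label=(\alph*)]
  \item If $\lambda\geq\max\{64,16|S|+4\}$, then $|S|\leq2^m-1$.
  \item If $\lambda=1$, then $|S|\leq b_m:=16(2^m-1)-2m$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  We use induction on $m$. For $m=0$ there is no marking. For $m\geq1$, by \eqref{eq:depth} and \cref{lem:sum} we may assume that $Q=\conv{Q_1,Q_2}$ with $d(Q_i)\leq m-1$. Take $S_1$ and $S_2$ from \cref{lem:hull}.

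  (a) By induction, $|S_1|\leq2^{m-1}-1$. If $|S_2|\geq2$, apply \cref{lem:hull}(b) with $j=1$ and $S'=S_2\setminus\{\min S_2\}$. This is allowed because $\kappa=\lambda-2\geq16|S|+2$. Induction gives $|S_2|\leq2^{m-1}$, which also holds when $|S_2|\leq1$. Thus $|S|\leq2^m-1$.

  (b) By induction, $|S_1|\leq b_{m-1}$. Put $j=2m+12$, so that $b_m=2b_{m-1}+j$. Since $(3/2)^{12}>128$,
  \[
    \kappa^j>128\cdot2^m\geq16(b_{m-1}+1)+2.
  \]
  If $|S_2|>b_{m-1}+j$, then \cref{lem:hull}(b) gives a marking of $Q_2$ on the largest $b_{m-1}+1$ elements of $S_2$, contrary to the induction hypothesis. Thus $|S|\leq2b_{m-1}+j=b_m$.
\end{proof}

\noindent\textit{Nested Squares}\\

Set $N=2^{18}$ and $\sigma=2^{-13}$, so that $N\sigma=32$. Choose $z_1,\ldots,z_N\in(-\frac14,\frac14)^2$ with no three collinear and with pairwise distances at least $4\sigma$. A small generic perturbation of a centered $512\times512$ grid of spacing $2^{-10}$ has these properties. Let $B_0=[-1,1]^2$. Fix $0<\rho\leq\sigma/2$ so small that no line meets three of the squares $z_j+\rho B_0$, and put
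\[
  \psi_j(x)=z_j+\rho x,\qquad\Lambda=4N/\rho.
\]

The \textit{children} of a square $B=x+rB_0$ are the $N$ squares $x+r\psi_j(B_0)$. They lie in $x+\frac r2B_0$, and no line meets three of them. The \textit{squares of level $l$} are the $N^l$ squares obtained from $B_0$ by taking children $l$ times. Equivalently, they are the images of $B_0$ under the $l$-fold compositions of the $\psi_j$. For $f:\R^2\to\R$ and $B=x+rB_0$, define
\[
  D(f,B)=\frac1r\sum_{y\in\{-1,1\}^2}\big(f(x+ry)-f(x)\big),
  \qquad
  A_l(f)=\sum_{B\text{ of level }l}D(f,B).
\]
These quantities are linear in $f$ and vanish on affine functions. Suppose that $f$ is convex and that an affine function $\ell$ supports it at the center of $B$. Then $f-\ell$ is nonnegative and attains its maximum over $B$ at a corner, so
\begin{equation}\label{eq:flat}
  0\leq f-\ell\leq rD(f,B)\quad\text{on }B.
\end{equation}

\begin{lemma}\label{lem:max}
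  If $f_1,f_2$ are convex and $f=\max\{f_1,f_2\}$, then
  \[
    A_{l+1}(f)\leq8A_l(f)+\Lambda\big(A_l(f_1)+A_l(f_2)\big).
  \]
\end{lemma}
\begin{proof}
  Fix a square $B=x+rB_0$ of level $l$, and put $E=D(f_1,B)+D(f_2,B)$. Let $\ell_i$ be an affine function supporting $f_i$ at $x$, and let $h=\max\{\ell_1,\ell_2\}$. By \eqref{eq:flat}, $0\leq f-h\leq rE$ on $B$. Also $f(x)=h(x)$. For every child $B'$ of $B$, it follows that
  \begin{equation}\label{eq:crease}
    D(h,B)\leq D(f,B),\qquad D(f,B')\leq D(h,B')+4E/\rho.
  \end{equation}

  We claim that $\sum_{B'}D(h,B')\leq8D(h,B)$, where the sum is over the children of $B$. Up to an affine function, $h$ equals $|\ell|$ for $\ell=(\ell_1-\ell_2)/2$. Let $L=\|\nabla\ell\|_1$. The sum is zero unless $L>0$ and the line $\ell=0$ meets a child, so assume this. The line meets at most two children. Each of them has $D(h,B')\leq4L$, and the other children contribute zero.

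  The line meets $x+\frac r2B_0$, so $|\ell(x)|\leq rL/2$. At one pair of opposite corners of $B$ the values of $\ell$ are $\ell(x)\pm rL$, and their absolute values add up to $2rL$. At the other pair the absolute values add up to at least $2|\ell(x)|$. Hence
  \[
    rD(h,B)\geq2rL-2|\ell(x)|\geq rL,
  \]
  which proves the claim.

  Together with \eqref{eq:crease}, the claim gives $\sum_{B'}D(f,B')\leq8D(f,B)+\Lambda E$. Now sum over $B$.
\end{proof}

Recall the function $f_P$ from \eqref{eq:f}.

\begin{theorem}\label{thm:squares}
  If $P\subset\R^3$ is a polytope with $d(P)\leq m$, then for all $l\geq0$,
  \[
    A_l(f_P)\leq(2\Lambda)^m\,16^l\,A_0(f_P).
  \]
\end{theorem}
\begin{proof}
  We use induction on $m$. For $m=0$ both sides vanish. Let $m\geq1$. Both sides are additive under Minkowski sums, so we may assume that $P=\conv{P_1,P_2}$ with $d(P_i)\leq m-1$. Write $f=f_P$ and $f_i=f_{P_i}$, so that $f=\max\{f_1,f_2\}$.

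  Call $f_i$ \textit{active} if $f_i(y)=f(y)$ for some $y\in\frac12B_0$. We show that then $A_0(f_i)\leq5A_0(f)$. Subtract from $f$ and $f_i$ an affine function supporting $f$ at the origin. Now $0\leq f\leq A_0(f)$ on $B_0$ by \eqref{eq:flat}, and the values of $f_i$ at the four corners add up to at most $A_0(f)$. By convexity,
  \[
    f_i(0)\geq2f_i(y)-f_i(2y)\geq-f(2y)\geq-A_0(f).
  \]
  Hence $A_0(f_i)\leq5A_0(f)$. By the induction hypothesis, an active $f_i$ therefore satisfies
  \begin{equation}\label{eq:active}
    A_l(f_i)\leq5\,(2\Lambda)^{m-1}16^lA_0(f).
  \end{equation}

  The assertion is trivial for $l=0$. If only one $f_i$ is active, then $f=f_i$ on $\frac12B_0$, which contains all squares of positive level. In that case \eqref{eq:active} suffices, since $5\leq2\Lambda$. If both are active, \cref{lem:max} and \eqref{eq:active} give
  \[
    A_{l+1}(f)\leq8A_l(f)+5\,(2\Lambda)^m16^lA_0(f).
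  \]
  As $8+5\leq16$, the assertion follows by induction on $l$.
\end{proof}

\section{Depth of Three-Dimensional Polytopes}\label{sec:polytopes}

We first find markings of cyclic polytopes.

\begin{lemma}\label{lem:cyclic}
  Suppose that $t_1=0$, that $S\subset T$ is $\lambda$-sparse, and that for each $t\in S$ no element of $T$ lies strictly between $t/\lambda$ and $t$. Then $C(T)$, and every polytope sufficiently close to it, has a $\lambda$-marking on $S$.
\end{lemma}
\begin{proof}
  In $C(T)$, take $o=\gamma(0)$ and $w_t=\gamma(t)$. By \eqref{eq:curve}, the functionals $e_t^{a,b}$ with $(a,b)\in I$ are nonnegative on $\gamma(T)$ and vanish at $o$. Also by \eqref{eq:curve}, both $e_t^{1,1}$ and $g_t$ attain their minimum over $\gamma(T)$ at $w_t$. So $\delta=0$, while $\mu_{\min S}=\min S>0$.

  Suppose polytopes $Q_i$ converge to $C(T)$. For a vertex $v$ of $C(T)$, choose a functional whose unique minimizer on $C(T)$ is $v$. Vertices of $Q_i$ that minimize this functional converge to $v$. With these choices for $o$ and the $w_t$, the defect tends to $0$ and $\mu_{\min S}$ tends to $\min S$. Hence $Q_i$ has a marking for all large $i$.
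\end{proof}

\noindent\textbf{Stretched cyclic polytopes (\cref{thm:exact}).} If \eqref{eq:stretched} holds, then $d(C(T))=\lceil\log_2k\rceil$, and no sufficiently close polytope has smaller depth.
\begin{proof}
  Translate $T$ so that $t_1=0$, and let $\lambda=16k$ and $S=T\setminus\{0\}$. By \eqref{eq:stretched}, the hypotheses of \cref{lem:cyclic} hold. Since $\lambda\geq\max\{64,16(k-1)+4\}$, \cref{thm:marking}(a) gives $k\leq2^{d(Q)}$ for $Q=C(T)$ and for all sufficiently close $Q$. \Cref{prop:basic} gives the matching upper bound for every polytope with $k$ vertices.
\end{proof}

\noindent\textbf{General cyclic polytopes (\cref{thm:scales}).} The difference $d(C(T))-\lceil\log_2(s(T)+1)\rceil$ lies between $-8$ and $1$.
\begin{proof}
  The upper bound is \cref{prop:scales}. For the lower bound, normalize to $t_1=0$ and $t_k=1$, and put $s=s(T)$ and $r(t)=t/(1-t)$. Choose one parameter of each scale. One of the intervals $(0,\frac12]$ and $[\frac12,1)$ contains at least $s/2$ of them. List those in order, and let $S$ consist of every eighth one, starting with the first. Then $|S|\geq s/16$, and the values of $r$ at any two elements of $S$ differ by a factor greater than $2^7$.

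  The substitution $t\mapsto1-t$ preserves depth and replaces $r$ by $1/r$, so we may assume $S\subset(0,\frac12]$. On this interval $t\leq r(t)\leq2t$, so $S$ is $1$-sparse. For $\lambda=1$ the last hypothesis of \cref{lem:cyclic} is vacuous. With $m=d(C(T))$, \cref{thm:marking}(b) gives $s\leq16|S|\leq256(2^m-1)$. Hence $s+1\leq2^{m+8}$.
\end{proof}

\noindent\textbf{Equally spaced parameters.} $d(C(\{1,\ldots,k\}))=\log_2\log_2k+O(1)$.
\begin{proof}
  The ratios $(i-1)/(k-i)$, $1<i<k$, increase from $1/(k-2)$ to $k-2$, by a factor of at most $4$ at each step. So there are $\Theta(\log k)$ scales, and \cref{thm:scales} applies.
\end{proof}

If $s(T)=1$, then $d(C(T))=2$, by \cref{prop:scales} and because a zonotope has no triangular facet. The same combinatorial type of $3$-polytope thus has realizations of depth $2$ and of depth $\lceil\log_2k\rceil$.

We now construct the body for \cref{thm:approx}, using the constants from the nested squares. For $(p,q)\in\R^2\times\R$, let
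\[
  \varphi_j(p,q)=\big(z_j+\sigma p,\ \ \sigma\rho q-\sigma\,p\cdot z_j-\tfrac12|z_j|^2\big).
\]
The linear part of $\varphi_j$ has norm at most $3\sigma$, and $|\varphi_j(0)|<\frac12$. So $\varphi_j$ is a contraction that maps the unit ball into itself. It follows that $X\mapsto\conv{\varphi_1(X),\ldots,\varphi_N(X)}$ is a contraction of the complete metric space of nonempty compact convex subsets of the unit ball. Let $K$ be its fixed point.\\

\noindent\textbf{Approximations of $K$ (\cref{thm:approx}).} The least depth of a polytope within distance $\varepsilon$ of $K$ is $\Theta(\log(1/\varepsilon))$.
\begin{proof}
  The function $F=f_K$ is convex and $1$-Lipschitz. The fixed point equation gives $F=\max_jF_j$, where
  \[
    F_j(x)=z_j\cdot x-\tfrac12|z_j|^2+\sigma\rho\,F\Big(\frac{x-z_j}\rho\Big).
  \]
  Let $x\in\psi_j(B_0)$, let $i\neq j$, and put $R=|z_i-z_j|\geq4\sigma$. The Lipschitz bound yields
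  \[
    F_j(x)-F_i(x)\geq\tfrac12R^2+(z_j-z_i)\cdot(x-z_j)-\sigma R\geq R\big(\tfrac12R-\sqrt2\rho-\sigma\big)\geq0.
  \]
  So $F=F_j$ on $\psi_j(B_0)$. Consequently $D(F,\psi_j(B))=\sigma D(F,B)$ for every square $B$ of any level, and
  \[
    A_l(F)=(N\sigma)^lA_0(F)=32^lA_0(F).
  \]

  The number $\theta=A_0(F)$ is positive. Otherwise \eqref{eq:flat} would make $F$ affine on $B_0$, say with gradient $p$. The identity $F=F_j$ on $\psi_j(B_0)$ would then give $p=z_j+\sigma p$ for every $j$, although the $z_j$ are distinct.

  Let $P$ be a polytope within distance $\varepsilon\leq\theta/32$ of $K$. Then $|f_P-F|\leq2\varepsilon$ on $B_0$, so for all $l$,
  \[
    |A_l(f_P)-A_l(F)|\leq16\,\varepsilon\,(N/\rho)^l.
  \]
  Choose the largest $l\geq0$ for which the right side is at most $\theta/2$. Then $A_l(f_P)\geq32^l\theta/2$ and $A_0(f_P)\leq3\theta/2$. \Cref{thm:squares} now gives
  \[
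    (2\Lambda)^{d(P)}\geq\frac{2^l}3,\qquad\text{where}\quad
    l=\Big\lfloor\frac{\log(\theta/(32\varepsilon))}{\log(N/\rho)}\Big\rfloor.
  \]
  Thus $d(P)\geq c\log(1/\varepsilon)$ for a constant $c>0$ and all small $\varepsilon$. In particular, $K$ has nonempty interior, since a planar convex set is a limit of polygons, which have depth at most $2$. The upper bound, for $K$ and for every other convex body in the unit ball, is \cref{prop:grid} with $M=\lceil1/\varepsilon\rceil$.
\end{proof}

\noindent\textbf{Lattice polytopes.} The maximum depth of a polytope with vertices in $\{-M,\ldots,M\}^3$ is $\Theta(\log M)$.
\begin{proof}
  Counting vertices gives the upper bound. For the lower bound, apply \cref{prop:grid} to $K$ with $M-1$ in place of $M$. The resulting polytope has depth $\Omega(\log M)$ by \cref{thm:approx}, and its dilate by $M-1$ has vertices in $\{-M,\ldots,M\}^3$.
\end{proof}

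Our last result was proved in \cite{valerdi} for $n\geq5$.

\begin{theorem}\label{thm:fixed}
  For all $n\geq3$ and $m\geq1$, there are $n$-polytopes of depth exactly $m$ with arbitrarily many vertices.
\end{theorem}
\begin{proof}
  By \cref{prop:basic}, taking the product with a segment preserves any positive depth, so it suffices to treat $n=3$. For $m=1$, take prisms over centrally symmetric polygons.

  For $m\geq2$, start from an arbitrarily large set $T$ with $s(T)=1$, so that $d(C(T))=2$. Add parameters between $\min T$ and $\max T$ one at a time, each of a new scale. Each step takes the convex hull with a point, and so raises the depth by at most one. By \cref{thm:scales} the depth tends to infinity, so it equals $m$ at some step.
\end{proof}

The constants in \cref{thm:scales,thm:approx} have not been optimized, and the best coefficient of $\log(1/\varepsilon)$ in \cref{thm:approx} remains to be determined.

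\end{document}
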